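# On the critical modulus of continuity of the kernel in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

Silverman found the limit of the normalized maximum of the Gaussian process associated with a kernel density estimate, for integrable kernels with a sufficiently small modulus of continuity. The admissible moduli are determined exactly here. For uniformly continuous densities and $1\le p\le2$, the limit law holds for all kernels in $L^p(\mathbb R^d)$ with modulus of continuity $O(\omega)$ if and only if

$$\int_u^1\omega(t)^{2-p}\,\frac{dt}{t}=O\Big(\log\frac1{\omega(u)}\Big)\qquad(u\to0).$$

Under Stute's conditions on the window width, the same criterion governs the almost sure law for the estimate itself. When it fails, a single smooth non-negative kernel makes the normalized maximum diverge along a subsequence for every uniformly continuous density. Under a regularity condition on $\omega$, the worst-case order of the expected maximum of the Gaussian process is also found.

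## 1. Introduction and summary of results

Throughout, $f$ is a uniformly continuous probability density on $\mathbb R^d$, the observations $X_1,X_2,\dots$ are independent with density $f$, and $|\cdot|$ is the maximum norm. For a bounded continuous kernel $\delta$ and a window width $h$, put

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^n\delta\Big(\frac{x-X_i}h\Big).$$

Let $\rho$ be a separable centred Gaussian process with the covariance of $n^{1/2}(f_n-\mathbb Ef_n)$. We study two limit laws on a set $I$:

$$\Big\{\frac{h^d}{\log(1/h)}\Big\}^{1/2}\sup_I\rho\ \to\ \Big\{2d\,\sup_If\int\delta^2\Big\}^{1/2}\quad\text{in probability as }h\to0,\tag{1}$$

$$\Big\{\frac{nh^d}{\log(1/h)}\Big\}^{1/2}\sup_I|f_n-\mathbb Ef_n|\ \to\ \Big\{2d\,\sup_If\int\delta^2\Big\}^{1/2}\quad\text{a.s. as }n\to\infty.\tag{2}$$

In (2) the widths $h=h(n)$ are to satisfy Stute's conditions

$$h\downarrow0,\qquad nh^d\uparrow\infty,\qquad \frac{nh^d}{\log(1/h)}\to\infty,\qquad\frac{\log(1/h)}{\log\log n}\to\infty.\tag{3}$$

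Silverman [10] proved (1) on bounded intervals, for integrable kernels whose modulus of continuity $w_\delta$ satisfies

$$\int_0^1\{\log(1/u)\}^{1/2}\,d\{w_\delta(u)^{1/2}\}<\infty.\tag{4}$$

For growing intervals he obtained an upper bound with $d+\epsilon_0$ in place of $d$, where $\epsilon_0$ measures the rate of growth.

Laws of the form (2) are due to Stute [11], Deheuvels [2], Einmahl and Mason [5], and Giné and Guillou [7]. The exact multivariate limit in [7] is for kernels of compact support whose translates and dilates have polynomial covering numbers. Under the covering condition without compact support, [7] and [6] give the order of magnitude. Wu and Wu [13] obtain upper bounds for Riemann integrable kernels with polynomial decay. All these conditions are sufficient ones, and we know of no earlier result showing what modulus of continuity is necessary.

Call $\omega:[0,1]\to[0,1]$ a *modulus* if

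- (i) $\omega$ is continuous and strictly increasing, with $\omega(0)=0$ and $\omega(1)=1$;
- (ii) $\omega(u)/u$ is non-increasing.

Every non-zero modulus of continuity agrees with such a function on $[0,1]$ to within constant factors. Fix a modulus $\omega$ and $1\le p\le2$. Let $\mathcal K=\mathcal K(p,\omega)$ be the space of kernels with

$$\|\delta\|=\|\delta\|_p+\sup_{0<|s-t|\le1}\frac{|\delta(s)-\delta(t)|}{\omega(|s-t|)}<\infty .$$

Define

$$D(u)=\int_u^1\omega(t)^{2-p}\,\frac{dt}t,\qquad B(h)=D\{\omega^{-1}(h^{d/p})\}.$$

The condition which replaces (4) is

$$D(u)=O\{\log(1/\omega(u))\}\ \text{ as }u\to0,\quad\text{or equivalently}\quad B(h)=O\{\log(1/h)\}\ \text{ as }h\to0.\tag{5}$$

**THEOREM A.** *Suppose (5) holds and $\delta\in\mathcal K$. Let $I$ be any non-empty open set, bounded or not. Then (1) holds, and under (3) so does (2).*

**THEOREM B.** *Suppose (5) fails and $h(n)$ satisfies (3). Put $r_n=\log(1/h)$. There are an even, non-negative, infinitely differentiable kernel $\delta\in\mathcal K$ with $\int\delta^p=1$, and a sequence $n_j\to\infty$, with the following property. For every $f$ and every open set $I$ with $\sup_If>0$,*

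$$(h^d/r_n)^{1/2}\sup_I\rho\to\infty\qquad\text{and}\qquad(nh^d/r_n)^{1/2}\sup_I(f_n-\mathbb Ef_n)\to\infty$$

*in probability along $n=n_j$. More generally, such a kernel and sequence exist for any $r_n\ge\log(1/h)$ with*

$$\limsup_{n\to\infty}\ \min\{B(h),nh^d\}/r_n=\infty.\tag{6}$$

**THEOREM C.** *Suppose $\limsup_{u\to0}\omega(u^2)/\omega(u)<2^{-1/2}$. Then, as $h\to0$,*

$$\sup_{\|\delta\|\le1}\mathbb E\sup_{\mathbb R^d}|\rho|\asymp\Big\{\frac{\log(1/h)+B(h)}{h^d}\Big\}^{1/2}.$$

*If (3) holds and $nh^d\ge B(h)$, then, as $n\to\infty$,*

$$\sup_{\|\delta\|\le1}\mathbb E\sup_{\mathbb R^d}|f_n-\mathbb Ef_n|\asymp\Big\{\frac{\log(1/h)+B(h)}{nh^d}\Big\}^{1/2}.$$

*The implied constants depend on $d,p,\omega$ and $f$.*

*Note 1.* For $p=2$, condition (5) says that $\omega(u)=O(u^a)$ for some $a>0$. For $p<2$ it is equivalent to

$$D(u)=O\{\log\log(1/u)\}.\tag{7}$$

Thus, for $p<2$, a modulus of order $\{\log(1/u)\}^{-\alpha}$ is admissible exactly when $\alpha\ge1/(2-p)$. The necessity concerns the class $\mathcal K$ as a whole. Individual rougher kernels may obey the laws, and the kernel in Theorem B has unbounded support.

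*Note 2.* Silverman's setting is $p=1$. Condition (4) forces $w_\delta(u)\log(1/u)\to0$, and on the scale just mentioned it means $\alpha>1$. So his exponent cannot be lowered, although the critical case $\alpha=1$ is admissible. If $\omega(u)\log(1/u)\to\infty$, however slowly, both laws fail for a kernel which is a smooth symmetric probability density. Theorem A also removes the term $\epsilon_0$, and the growth restriction, from his bound in probability for growing intervals.

*Note 3.* Beyond the threshold a power of $h$ can be lost. For $p=1$ and $\frac12<\alpha<1$ we have $B(h)\asymp h^{-d(1-\alpha)/\alpha}$. The second rate in Theorem C is then $(nh^{d/\alpha})^{-1/2}$, as if the dimension were $d/\alpha$. By (6), one fixed kernel attains this rate along a subsequence, to within any prescribed factor tending to zero.

*Note 4.* Near a point where $f>0$, the rescaled process $\rho$ has the finite-dimensional limits of a stationary process with covariance proportional to $\int\delta(t)\delta(t+s)\,dt$. For $d=1$ we exhibit an integrable kernel covered by Theorem A for which this stationary process is almost surely unbounded on every interval. Theorem A therefore cannot be obtained by domination by the stationary process.

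The equivalence in Note 1 and the example in Note 4 are verified at the end of Section 2.

## 2. Proofs of Theorems

We begin with notation. Let $P$ be the law of $X_1$ and let $M_0=\sup f$. Assume $h\le e^{-1}$. Put

$$\nu_n(g)=n^{-1/2}\sum_{i=1}^n\{g(X_i)-Pg\},$$

and let $\nu_\infty$ be the centred Gaussian process on $L^2(P)$ with the same covariance. Both are extended linearly to complex $g$. For $1\le n\le\infty$ write

$$Zg(x)=Z_{n,h}g(x)=h^{-d/2}\nu_n\Big\{g\Big(\frac{x-\cdot}h\Big)\Big\},\qquad\ell=\log\frac1h,\qquad\lambda=nh^d .$$

Then $f_n-\mathbb Ef_n=\lambda^{-1/2}Z_{n,h}\delta$, and we may take $\rho=h^{-d/2}Z_{\infty,h}\delta$. This lets us treat the two processes together, reading $n^{-1/2}$ and $\lambda^{-1/2}$ as zero when $n=\infty$. Always

$$\mathbb E|Zg(x)|^2\le M_0\|g\|_2^2.\tag{8}$$

The letters $C,c$ denote positive constants depending only on $d,p,\omega$. Property (ii) gives $\omega(u)\ge u$. Averaging over a unit cube gives $\|\delta\|_\infty\le\|\delta\|$, and hence $\|\delta\|_2\le\|\delta\|$.

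Four known results will be used. In the first three, $\mathcal F$ is a countable class of real measurable functions with $|g|\le U$ and $Pg^2\le\sigma^2$, where $\sigma>0$.

**(Q1)** Suppose $\sigma\le U$, $A\ge5$ and $v\ge1$. Suppose that, for every probability measure $Q$ and $0<\epsilon<1$, the class $\mathcal F$ is covered by $(A/\epsilon)^v$ balls of radius $\epsilon U$ in $L^2(Q)$. Then, with $H=\log(AU/\sigma)$,

$$\mathbb E\sup_{\mathcal F}|\nu_n|\le C_v(\sigma H^{1/2}+n^{-1/2}UH).$$

For finite $n$ see [8, (2.16)]. For $n=\infty$ this is Dudley's entropy bound [4].

**(Q2)** If $V_k=\sup_{\mathcal F}|k^{1/2}\nu_k|$, then for finite $n$ and $t>0$,

$$\operatorname{pr}\Big\{\max_{k\le n}V_k>C(\mathbb EV_n+t)\Big\}\le2e^{-ct^2/(n\sigma^2)}+2e^{-ct/U}.$$

This is Talagrand's inequality in the form given in [6, Section 2], applied to the centred class and desymmetrized.

**(Q3)** If $\mathcal F$ is finite and $V=\max_{\mathcal F}\nu_n$, then $\operatorname{var}V\le\sigma^2+4n^{-1/2}U\,\mathbb EV$ for $1\le n\le\infty$ [1, Theorems 5.8 and 11.10].

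**(Q4)** By a *spline* we mean a continuous function of compact support which is multilinear on each cell of a cubic grid and has non-zero integral. Splines belong to $\mathcal K$ and are dense in $L^2$. Let $\phi$ be a spline and $Q$ a compact cube on which $f>0$. Then the lower and upper limits in probability of $\ell^{-1/2}\sup_QZ_{\infty,h}\phi$ lie between

$$(2d\inf_Qf)^{1/2}\|\phi\|_2\quad\text{and}\quad(2d\sup_Qf)^{1/2}\|\phi\|_2$$

by [10, Theorem A]. Under (3), so do the almost sure lower and upper limits of $\ell^{-1/2}\sup_Q|Z_{n,h}\phi|$. This follows, after rescaling $\phi$, from the law of [11], [5] and [7], stated in a convenient form in [12, Theorem 1].

We take the lower bounds first. Fix $x_0$, write $Tg=Zg(x_0)$, let $e_1$ be the first coordinate vector, and put $\gamma_i(y)=\exp(2\pi\sqrt{-1}\,3^iy)$. For $\mu>0$ and $0<\kappa\le1$ we shall use the condition

$$f\ge\mu\ \text{ on }\ Q_0=\{x:|x-x_0|\le2\kappa\},\qquad P(Q_0)\le\tfrac12 .\tag{9}$$

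It implies $\mu\kappa^d\le1$. Three elementary facts are gathered in a lemma. The third is a discrete form of Sidon's theorem, with the classical proof by Riesz products [14].

**LEMMA 1.** *(a) If $s\mapsto g_s$ is continuously differentiable into $L^2(\mathbb R^d)$ and $F\subset[0,\tau]$ is finite, then*

$$\mathbb E\max_{s\in F}|Tg_s-Tg_0|\le M_0^{1/2}\int_0^\tau\|\partial_sg_s\|_2\,ds.$$

*(b) Suppose (9) holds, $|g|\le1$, and $g(t)=0$ for $|t|>2\kappa/h$. With $y=\mu\|g\|_2^2>0$,*

$$\mathbb E|Tg|\ge c\,y^{1/2}\min(1,\lambda y)^{1/2}.$$

*(c) Let $0\le q\le N$ be integers and $F=3^{-N-1}\mathbb Z\cap[0,3^{-q})$. For any complex $\zeta_q,\dots,\zeta_N$,*

$$\max_{s\in F}\ \operatorname{Re}\sum_{i=q}^N\zeta_i\gamma_i(s)\ge\frac12\sum_{i=q}^N|\zeta_i|.$$

*Proof.* For (a), bound the maximum by the sum of the absolute increments between consecutive points of $F\cup\{0\}$, and use (8).

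For (b), let $\xi=g\{(x_0-X_1)/h\}$ and $V=\mathbb E|\xi-\mathbb E\xi|^2$. Since $\xi$ vanishes with probability at least $\frac12$, we have $|\mathbb E\xi|^2\le\frac12\mathbb E|\xi|^2$. Hence $V\ge\frac12h^dy$. The variable $W=h^{d/2}Tg$ satisfies $\mathbb E|W|^2=V$ and $\mathbb E|W|^4\le3V^2+4V/n$. By Hölder's inequality,

$$\mathbb E|W|\ge V^{3/2}(\mathbb E|W|^4)^{-1/2}\ge cV^{1/2}\min(1,nV)^{1/2},$$

which gives (b).

For (c), let $\Pi(s)=\prod_{i=q}^N\{1+\cos(2\pi3^is+\arg\zeta_i)\}\ge0$. An integer has at most one representation $\sum\epsilon_i3^i$ with $\epsilon_i\in\{0,\pm1\}$. So the constant terms of $\Pi$ and of $\Pi\operatorname{Re}\sum\zeta_i\gamma_i$ are $1$ and $\frac12\sum|\zeta_i|$ respectively. All their frequencies are multiples of $3^q$ of absolute value less than $3^{N+1}$, so these constant terms equal their averages over $F$. A maximum is at least a weighted average, and (c) follows. ∎

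The examples are trains of wave packets. Each packet carries one frequency $3^i$, with the largest amplitude that $\omega$ allows. A very small shift of $x$ can then bring the packets into partial agreement with the noise simultaneously.

**PROPOSITION 1.** *There is a constant $C_1$ with the following property. Suppose $0<\kappa\le1$ and $B(h)\ge C_1\log\{1/(\kappa h)\}$. Then there are a finite set $F\subset[0,1]$ and an even, non-negative, infinitely differentiable function $\psi$, neither depending on $f$, $x_0$ or $n$, such that $\|\psi\|\le C$, the support of $\psi$ lies in $\{\kappa/h\le|t|\le2\kappa/h\}$, and*

$$\mathbb E\max_{s\in F}Z\psi(x_0+hse_1)\ge c\mu\kappa^d\min\{B(h),\lambda\}^{1/2}-CM_0^{1/2}\tag{10}$$

*for $1\le n\le\infty$ whenever (9) holds.*

*Proof.* Put $a_i=\omega(3^{-i})$, let $N$ be the largest integer with $a_N^p\ge h^d$, and set

$$\beta=\sum_{i=0}^Na_i^{2-p}\ge1.$$

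Then $B(h)\le D(3^{-N-1})\le\beta\log3$. Let $q$ be the least integer with $3^q\ge\beta^2/(\kappa h^d)$. If $C_1$ is large enough,

$$q\le1+2\log\beta+d\log\{1/(\kappa h)\}\le\beta/2.$$

Since each term of $\beta$ is at most one,

$$\sum_{i=q}^Na_i^{2-p}\ge\beta/2.\tag{11}$$

For the rest of the proof $i$ runs from $q$ to $N$.

Define

$$R=\kappa/h,\qquad v_i=\kappa^da_i^{2-2p}/\beta,\qquad b_i=v_i/R^{d-1}.$$

The numbers $v_i$ and $b_i$ will be the volume and the width of the $i$th packet, apart from constant factors. From $h^d\le a_i^p\le1$ and $p\ge1$ we obtain

$$\sum a_i^pv_i\le1,\qquad\sum b_i\le R,\qquad v_i\ge\kappa^d/\beta,\qquad b_i^{-1}\le3^q/\beta.\tag{12}$$

Choose disjoint intervals $(y_i,y_i+b_i)$ in $(R,2R)$. Fix a smooth function $\chi\not\equiv0$ with $0\le\chi\le1$ and compact support in $(0,1)$. Put

$$\chi_i(t)=\chi\Big(\frac{|t_1|-y_i}{b_i}\Big)\prod_{l=2}^d\chi\Big(\frac{|t_l|}R\Big),\qquad\psi(t)=\sum a_i\chi_i(t)\{1+\cos(2\pi3^it_1)\}.$$

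The $\chi_i$ have disjoint supports, of measure at most $2^dv_i$, and $\|\chi_i\|_2^2=cv_i$. Their Lipschitz constants are at most $C/b_i\le C3^i$.

By (12), $\|\psi\|_p\le C$. Over a distance $u\le1$, the $i$th term of $\psi$ changes by at most

$$Ca_i\min(1,3^iu)\le C\omega(u),$$

by (i) and (ii). At most two terms contribute to any difference $\psi(s)-\psi(t)$. Hence $\|\psi\|\le C$.

Take $F$ as in Lemma 1(c), and define

$$A_i(s)=T\{\chi_i(t+se_1)\gamma_i(t_1)\},\qquad A_i^0(s)=T\{\chi_i(t+se_1)\},$$

where $T$ acts on functions of $t$. Then

$$Y(s):=Z\psi(x_0+hse_1)=\sum a_i\big[A_i^0(s)+\operatorname{Re}\{A_i(s)\gamma_i(s)\}\big].$$

We compare this with $Y_0(s)=\operatorname{Re}\sum a_iA_i(0)\gamma_i(s)$. By (8), Lemma 1(a) and (12),

$$\mathbb E\max_F|Y-Y_0|\le CM_0^{1/2}\Big\{\Big(\sum a_i^2v_i\Big)^{1/2}+3^{-q}\sum a_iv_i^{1/2}b_i^{-1}\Big\}\le CM_0^{1/2},\tag{13}$$

since $\sum a_iv_i^{1/2}\le\beta^{1/2}$. Lemma 1(b), with $v_i\ge\kappa^d/\beta$ and $\mu\kappa^d\le1$, gives

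$$\mathbb E|A_i(0)|\ge c\mu\kappa^da_i^{1-p}\beta^{-1/2}\min(1,\lambda/\beta)^{1/2}.$$

So, by Lemma 1(c) and (11),

$$\mathbb E\max_FY_0\ge\tfrac12\sum a_i\,\mathbb E|A_i(0)|\ge c\mu\kappa^d\min(\beta,\lambda)^{1/2}.$$

Together with (13), this proves (10). ∎

*Proof of Theorem B.* First, the failure of (5) implies (6) for $r_n=\log(1/h)$. Indeed (3) gives $h(n)\ge\frac12h(n-1)$, so every small $h'$ satisfies $\frac12h'\le h(n)\le h'$ for some $n$. As $B$ is non-increasing, $B(h)/\ell$ is unbounded along $h(n)$. Also $nh^d/\ell\to\infty$.

Now assume (6). We superpose wave trains by the gliding hump method. Suppose $\eta_i,n_i,\psi_i,F_i$ have been chosen for $i<j$. Put

$$\eta_j=\frac{2^{-j}}{\max(1,\#F_1,\dots,\#F_{j-1})},\qquad\phi_j=\sum_{i<j}\eta_i\psi_i .$$

By (6), we can choose $n_j>n_{j-1}$ so that $h_j=h(n_j)$ satisfies

$$h_j\le e^{-1}j^{-2},\qquad\{\log(1/h_j)\}^{1/2}\ge\|\phi_j\|_2+\|\partial_1\phi_j\|_2,\qquad B(h_j)\ge2C_1\log(1/h_j),$$

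$$\eta_jj^{-d}\min\{B(h_j),n_jh_j^d\}^{1/2}\ge j\,r_{n_j}^{1/2}.$$

Let $\psi_j,F_j$ be given by Proposition 1 with $h=h_j$ and $\kappa=1/j$.

Set $\delta=\sum_j\eta_j\psi_j$. This kernel is even and non-negative, and $\|\delta\|\le C$. Since $\psi_j$ vanishes on $\{|t|<j\}$, the sum is locally finite and $\delta$ is infinitely differentiable.

Given $f$ and $I$, choose $x_0\in I$ with $f(x_0)=2\mu>0$. For large $j$, condition (9) holds with $\kappa=1/j$, and the points $x_0+h_jse_1$, $s\in F_j$, lie in $I$. For either $n=n_j$ or $n=\infty$, let

$$V_j=\max_{s\in F_j}Z_{n,h_j}\delta(x_0+h_jse_1).$$

By (8) and Lemma 1(a), the earlier trains $\phi_j$ change $\mathbb EV_j$ by at most $(M_0r_{n_j})^{1/2}$. The sum of the later trains has $L^2$ norm at most $C/\#F_j$, so by (8) it changes $\mathbb EV_j$ by at most $CM_0^{1/2}$. Proposition 1 therefore gives

$$\mathbb EV_j\ge(c\mu j-CM_0^{1/2})\,r_{n_j}^{1/2}.$$

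By (Q3), $\operatorname{var}V_j\le CM_0+C\lambda^{-1/2}\mathbb EV_j$. Chebyshev's inequality shows that $V_j/\mathbb EV_j\to1$ in probability, and so $r_{n_j}^{-1/2}V_j\to\infty$ in probability. Finally, multiply $\delta$ by a constant to make $\int\delta^p=1$. ∎

For compactly supported $f$, the process $\rho$ belonging to this kernel has smooth paths, because on a bounded set it involves only a bounded portion of $\delta$. The divergence is thus not caused by a lack of sample continuity.

The upper bounds need three further lemmas. For a countable set $\Gamma\subset\mathbb R^d\times(0,h]$, write

$$S(g)=h^{-d/2}\sup_{(x,h')\in\Gamma}\Big|\nu_n\Big\{g\Big(\frac{x-\cdot}{h'}\Big)\Big\}\Big|.$$

Call $M$ a *density bound* for $g$ if $f(t)\le M$ whenever $g\{(x-t)/h'\}\ne0$ for some $(x,h')\in\Gamma$. The value $M_0$ is always a density bound.

An *$N$-step kernel* is a linear combination of the indicators of at most $N$ cubes with sides parallel to the axes, where $N\ge1$. Approximation by such kernels was used by Devroye and Wagner [3]. The point of the next lemma is that $\log N$ and $\log(1/h)$ enter additively.

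**LEMMA 2.** *Let $g$ be an $N$-step kernel with $|g|\le U$ and density bound $M$. If $L\ge\log(N/h)$, then*

$$\mathbb ES(g)\le C\{(M^{1/2}\|g\|_2+hU)L^{1/2}+\lambda^{-1/2}UL\},\tag{14}$$

$$\mathbb ES(g)\le Ch^{-d/2}UL^{1/2}.\tag{15}$$

*Proof.* The values of $g\{(x-\cdot)/h'\}$ at $m$ given points are determined by the signs of at most $2dmN$ affine functions of $(x,h')$. An arrangement of that many hyperplanes in $\mathbb R^{d+1}$ has at most $(CmN)^{d+1}$ faces. This bounds the number of possible vectors of values.

We now use Dudley's sampling argument [4]. Suppose $J\ge2$ of these functions are at mutual distances greater than $\epsilon U$ in $L^2(Q)$. Any two of them differ on a set of $Q$-measure greater than $\epsilon^2/4$. With positive probability, therefore, $m=\lceil8\epsilon^{-2}\log J\rceil$ independent points from $Q$ distinguish every pair. Hence

$$J\le(CN\epsilon^{-2}\log J)^{d+1}.$$

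Since $(\log J)^{d+1}\le CJ^{1/2}$, it follows that $J\le(CN/\epsilon)^{4(d+1)}$. Thus (Q1) applies with $A=CN$ and $v=4(d+1)$.

Taking $\sigma=\min\{U,\ h^{d/2}(M^{1/2}\|g\|_2+hU)\}$ gives $H\le CL$, and (14) follows. Taking $\sigma=U$ gives (15) when $L\le n$. When $L>n$, use $|\nu_n|\le2n^{1/2}U$. ∎

For $k,K\ge0$ put

$$u_k=2^{-2^k},\qquad w_k=\omega(u_k),\qquad G_K=\sum_{k=0}^K2^kw_k^{2-p}.$$

Using $p\ge1$, and integrating over the intervals $[u_k,u_k^{1/2}]$, we find

$$\sum_{k=0}^K2^kw_k\le G_K\le3D(u_K).\tag{16}$$

**LEMMA 3.** *If $\|\delta\|\le1$, then for each $k\ge0$ there is a $u_k^{-d-2}$-step kernel $\delta_k$ with $|\delta-\delta_k|\le\min(|\delta|,2w_k)$ everywhere.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $u_k$. On each of them $\delta$ oscillates by at most $w_k$. On a cube where $\inf|\delta|>w_k$, let $\delta_k$ be the value of $\delta$ at the centre. On the other cubes let $\delta_k=0$. The inequality holds in both cases. Since $\|\delta\|_2\le1$, there are at most $w_k^{-2}u_k^{-d}\le u_k^{-d-2}$ cubes of the first kind. ∎

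Condition (4) arises when the whole mass of the kernel is charged to every scale. The next lemma divides the mass among the scales.

**LEMMA 4.** *Let $\delta\in\mathcal K$ and $k_0\ge0$. Put $\sigma_k^2=\int\min(|\delta|,w_k)^2$ and $\theta^2=\int\min(|\delta|,w_{k_0})^p$. Then*

$$\sum_{k_0\le k\le K}2^{k/2}\sigma_k\le C\theta\,G_K^{1/2}.$$

*Proof.* For $p=2$ this follows from $\sigma_k\le\theta$ and $G_K\ge2^K$. Suppose $p<2$, and for $k_0\le k\le K$ put

$$z_k=\max_{k\le j\le K}2^{(j-k)/2}w_j.$$

Then $z_k\ge w_k$ and $z_k\ge2^{1/2}z_{k+1}$. Moreover

$$\sum_k2^kz_k^{2-p}\le\sum_{j\le K}2^jw_j^{2-p}\sum_{k\le j}2^{-(j-k)p/2}\le CG_K.\tag{17}$$

Since the $z_k$ decrease geometrically, for every $y\ge0$ we have

$$\sum_kz_k^{p-2}\min(y,z_k)^2=\sum_{z_k\le y}z_k^p+y^2\sum_{z_k>y}z_k^{p-2}\le Cy^p.$$

Put $y=\min(|\delta(t)|,w_{k_0})$ and integrate over $t$. This gives $\sum_kz_k^{p-2}\sigma_k^2\le C\theta^2$. The Cauchy–Schwarz inequality and (17) finish the proof. ∎

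From now on $k_0$ is the least integer with $2^{k_0}\ge\ell$. If $\|\delta\|\le1$ then $\theta\le1$. For each fixed $\delta$, dominated convergence shows that $\theta\to0$ as $h\to0$.

**PROPOSITION 2.** *Suppose $\sum_k2^{k/2}w_k<\infty$. Let $\|\delta\|\le1$, and let $M$ be a density bound for $\delta$. Then, for every $K\ge0$ and $1\le n\le\infty$,*

$$\mathbb ES(\delta)\le C\Big\{1+M^{1/2}\big(\|\delta\|_2\,\ell^{1/2}+\theta G_K^{1/2}\big)+\frac{\ell+G_K}{\lambda^{1/2}}+h^{-d/2}\sum_{k>K}2^{k/2}w_k\Big\}.\tag{18}$$

*Proof.* Put $g_k=\delta_{k+1}-\delta_k$. The series $\delta=\delta_{k_0}+\sum_{k\ge k_0}g_k$ converges uniformly, so

$$S(\delta)\le S(\delta_{k_0})+\sum_{k\ge k_0}S(g_k)\quad\text{a.s.}$$

By Lemma 3, $|\delta_{k_0}|\le2|\delta|$ and $|g_k|\le4\min(|\delta|,w_k)$. In particular, $M$ is a density bound for all these kernels.

Apply (14) to $\delta_{k_0}$, with $U=2$ and $L=C\ell$. For $g_k$ we may take $U=4w_k$ and $L=C2^k$, and we have $\|g_k\|_2\le4\sigma_k$. Use (14) when $k\le K$ and (15) when $k>K$.

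The terms arising from $hU$ in (14) have total at most $Ch(\ell^{1/2}+\sum_k2^{k/2}w_k)\le C$. Summing the remaining terms by Lemma 4 and (16) gives (18). ∎

*Proof of Theorem C.* We must show that $\sup_{\|\delta\|\le1}\mathbb E\sup|Z\delta|$ has order $\Lambda^{1/2}$, where $\Lambda=\ell+B(h)$. In both cases of the theorem, $\lambda\ge\Lambda/2$ eventually.

Let $K$ be the largest integer with $w_K^p\ge h^d$. By (16), $G_K\le3B(h)$. The hypothesis on $\omega$ makes $2^{k/2}w_k$ decrease geometrically from some point on. Since $w_{K+1}^p<h^d$,

$$h^{-d/2}\sum_{k>K}2^{k/2}w_k\le C(2^Kh^{-d}w_{K+1}^2)^{1/2}\le C(2^Kw_K^{2-p})^{1/2}\le CG_K^{1/2}.$$

Now (18), with $\Gamma=\mathbb Q^d\times\{h\}$ and $M=M_0$, gives the upper bound.

For the lower bound, fix $x_0,\mu,\kappa$ satisfying (9), and let $h$ be small. If $B(h)\ge2C_1\ell$, use a constant multiple of the kernel of Proposition 1. Otherwise $\Lambda\le C\ell$, and one fixed spline suffices, by (Q4). ∎

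*Proof of Theorem A.* By (5) and (16),

$$2^kw_k\le G_k\le C\log(e/w_k)\le Cw_k^{-1/4}.$$

Hence $2^{3k/5}\le Cw_k^{-3/4}$, and so

$$2^{k/2}w_k\le C2^{-k/10}w_k^{1/4}.$$

Thus Proposition 2 applies. Let $K$ be the largest integer with $w_K\ge h^{2d}$. Then $G_K\le C\ell$, and the last term of (18) is bounded. Since $\theta\to0$, we obtain, for each fixed $g\in\mathcal K$ and fixed density bound $M$,

$$\mathbb ES(g)\le\{CM^{1/2}\|g\|_2+o(1)\}\,\ell^{1/2}\qquad\text{as }h\to0,\ \lambda/\ell\to\infty,\tag{19}$$

uniformly in $\Gamma$. The restriction $\|g\|\le1$ has been removed by homogeneity, and the constant $C$ does not depend on $g$.

We shall use (19) for non-zero $g$ in two situations:

- $g\in\mathcal K$ is arbitrary, $J=\mathbb R^d$ and $M=M_0$;
- $g$ is a spline, $J=\{f<\epsilon\}$ and $M=2\epsilon$.

In each, $M$ is a density bound when $\Gamma\subset J\times(0,h]$ and $h$ is small. We claim that

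$$\limsup_{h\to0}\ \ell^{-1/2}\,\mathbb E\sup_J|Z_{\infty,h}g|\le CM^{1/2}\|g\|_2,\tag{20}$$

and that, under (3),

$$\limsup_{n\to\infty}\ \ell^{-1/2}\sup_J|Z_{n,h}g|\le CM^{1/2}\|g\|_2\quad\text{a.s.}\tag{21}$$

Inequality (20) is immediate from (19).

For (21), let $m=2^j$, $h=h(m)$ and $\Gamma=(J\cap\mathbb Q^d)\times\{h(n):n\ge m\}$. Apply (Q2) to the corresponding class, with sample size $2m$ and

$$\sigma^2=Mh^d\|g\|_2^2,\qquad U=\|g\|_\infty,\qquad t=M^{1/2}\|g\|_2(mh^d\ell)^{1/2}.$$

For large $j$, (19) gives $\mathbb EV_{2m}\le Ct$, and (3) gives $t/U\ge\ell$. Therefore

$$\operatorname{pr}\Big(\max_{n\le2m}V_n>Ct\Big)\le4e^{-c\ell}.$$

These probabilities are summable in $j$, because $\ell/\log j\to\infty$. The sequence $nh(n)^d\log\{1/h(n)\}$ is eventually non-decreasing, so the Borel–Cantelli lemma yields (21).

Next we prove (1) and (2) for a spline $\phi$. If $\sup_If>0$, the lower bounds follow from (Q4), applied to a small cube in $I$ on which $f$ is close to $\sup_If$. If $\sup_If=0$, the lower bound in (2) is trivial and that in (1) follows from (8).

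For the upper bounds, fix $\epsilon>0$. A uniformly continuous density vanishes at infinity, so $\bar I\cap\{f\ge\epsilon\}$ is compact. Cover it by finitely many compact cubes on which $0<f\le\sup_If+\epsilon$, and apply (Q4) to each. The rest of $I$ lies in $\{f<\epsilon\}$, where (20) and (21) apply with $M=2\epsilon$. Let $\epsilon\to0$, using Markov's inequality in the Gaussian case.

Finally let $\delta\in\mathcal K$, and choose splines $\phi$ with $\|\delta-\phi\|_2\to0$. The left sides of (1) for $\delta$ and for $\phi$ differ by at most $\ell^{-1/2}\sup|Z(\delta-\phi)|$, and the same is true of (2). Since $\delta-\phi\in\mathcal K$, inequalities (20) and (21) bound this asymptotically, in mean and almost surely respectively, by $CM_0^{1/2}\|\delta-\phi\|_2$. The right sides of (1) and (2) are continuous in the $L^2$ norm of the kernel. Both laws therefore hold for $\delta$. ∎

*Verification of Note 1.* Let $p<2$ and $\Omega(s)=\omega(e^{-s})^{2-p}$, so that $D(e^{-s})=\int_0^s\Omega$. If (7) holds, then $s\Omega(s)\le C\log s$ for large $s$. Hence $\log s\le2\log\{1/\Omega(s)\}$ eventually, and (5) follows.

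Conversely, assume (5). Let $s'$ be the largest $r\in[1,s]$ with $\Omega(r)\ge1/r$, taking $s'=1$ if there is none. Then $\int_0^{s'}\Omega\le C\log(es')$ and $\int_{s'}^s\Omega\le\log s$, which gives (7).

*Verification of Note 4.* Take $d=p=1$ and $\omega(u)=1/\log(e/u)$, which satisfies (5). With $\chi$ as before, put

$$\delta(t)=\sum_{i\ge3}i^{-1}\chi\{(t-i)\log^2i\}\cos(2\pi3^it).$$

This is integrable because $\sum(i\log^2i)^{-1}<\infty$. Its terms have disjoint supports, and the calculation in Proposition 1 shows that $\delta\in\mathcal K$.

Let $\Delta_i=[3^i/2,\,3^{i+1}/2)$. The envelopes $j^{-1}\chi\{(t-j)\log^2j\}$ have derivatives bounded in $L^2$. For $j\ne i$, the frequencies $\pm3^j$ are at distance at least $3^{\max(i,j)}/6$ from $\Delta_i$. By Plancherel's theorem, the Fourier transform of the $j$th term therefore has norm $O(3^{-\max(i,j)})$ in $L^2(\Delta_i)$. That of the $i$th term has norm at least $c/(i\log i)-O(3^{-i})$. Hence

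$$\sum_i\Big(\int_{\Delta_i}|\hat\delta|^2\Big)^{1/2}=\infty .$$

Each dyadic interval $(2^k,2^{k+1}]$ meets at most two of the $\Delta_i$, so the corresponding dyadic sum also diverges.

By Nisio's theorem [9], convergence of that dyadic sum is necessary for the stationary Gaussian process with spectral density $|\hat\delta|^2$ to have a finite expected supremum on $[0,1]$. A separable Gaussian process which is bounded with positive probability has an integrable supremum [4]. By stationarity, this process is almost surely unbounded on every interval.
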